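\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{hyp}{Hypothesis H}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Lempel--Ziv Successive Refinement Cannot Be Matched\\ in Polynomial Time if Random Local Functions\\ Are Pseudorandom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav's Lempel--Ziv (LZ) schemes for successive refinement come with a rate guarantee for every individual sequence, but they rely on exponential search. We show that no polynomial-time encoder can meet this guarantee, whatever its code format and decoder, provided that sparse noisy parities or Goldreich's local functions are pseudorandom. The result holds for binary sequences under Hamming distortion, at all distortion levels $0<D_2<D_1\le1/2$. Under the same assumption, we construct a source that is computationally indistinguishable from fair coin tosses and that two LZ stages nevertheless describe at a total rate strictly below $1-h(D_2)$, where $h$ is the binary entropy. We prove that the single-stage LZ ensemble can do this on no pseudorandom source, and we also separate one stage from two unconditionally. Finally, we prove without any assumption that a bounded number of LZ stages, with unconstrained intermediate reconstructions over large finite alphabets, competes on every binary sequence with all decoders that have boundedly many registers and make boundedly many table lookups per $\log n$ output bits, in tables of size $n^{1-\Omega(1)}$. Under the pseudorandomness assumption, such multistage schemes describe some pseudorandom sources at an arbitrarily small rate, at any distortion level above the noise level in the assumption.
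\end{abstract}

\section{Introduction}

We study the computational cost of describing an individual sequence $\bx$ of length $n$ in stages. In the basic case there are two. The first must yield a reconstruction $\by$ within distortion $D_1$, and the two together must yield a reconstruction $\bz$ within distortion $D_2$. In lossless compression, the LZ78 algorithm \cite{ZL78} supplies both a benchmark for every sequence and a fast way to attain it. We ask whether its two-stage counterpart can do the same.

Merhav has recently identified that counterpart. The scheme of \cite{MerFS} chooses a pair $(\by,\bz)$ that meets the distortion constraints, and sends $\by$ by LZ78 and $\bz$ by conditional LZ78. Its first-stage and total lengths are
\begin{equation}\label{eq:bench}
LZ(\by)\qquad\mbox{and}\qquad LZ(\by)+LZ(\bz|\by).
\end{equation}
The scheme of \cite{MerSR} uses random codebooks drawn with weights $2^{-LZ(\cdot)}$ and $2^{-LZ(\cdot|\by)}$, and it accepts a first-stage codeword only after looking ahead at the second-stage rate. With a suitable threshold it matches (\ref{eq:bench}), up to $o(n)$, for any admissible pair \cite[Theorem~6]{MerSR}. Implementability is one of the stated reasons for using these ensembles, and their codewords are indeed easy to draw. The search, however, is exponential, and the extra cost of looking ahead is noted in \cite[Section~4.3]{MerSR}. This leaves open whether a better search, or a different code altogether, could give the same guarantee in polynomial time.

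We answer this question for binary sequences and Hamming distortion. Let $R(D)=1-h(D)$ be the rate--distortion function of fair coin tosses. Our only unproved assumption is Hypothesis~H of Section~\ref{sec:pr}, which says that some random local function with polynomial stretch, noisy or not, is pseudorandom.

\begin{enumerate}
\item \emph{One stage.} On a pseudorandom source, the single-stage LZ ensemble of \cite{MerU} cannot beat $R(D)$ for any $0<D<1/2$ (Theorem~\ref{thm:one}).
\item \emph{Two stages.} Under H, for all $0<D_2<D_1\le1/2$, there is a pseudorandom source on which (\ref{eq:bench}) gives a total rate strictly below $R(D_2)$, with a first-stage rate as close to $R(D_1)$ as desired (Theorem~\ref{thm:two}). Hence every polynomial-time encoder misses the two-stage guarantee by $\Omega(n)$ bits on some sequences, even if it may ignore the first distortion constraint. Without any assumption, there are sequences on which the two-stage total is $\Omega(n)$ bits below the length of the single-stage ensemble at $D_2$.
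\item \emph{More stages.} With unconstrained intermediate reconstructions over large finite alphabets, a bounded number of LZ stages matches every table-lookup decoder of bounded size, on every sequence, to within any prescribed rate $\epsilon$ (Theorem~\ref{thm:many}). Under H, and for $D$ above its noise level, the LZ rate on a pseudorandom source can then be $\epsilon$, while efficient encoders still need $R(D)-\epsilon$.
\end{enumerate}

\subsection{Related work}

\emph{Successive refinement and lossy LZ coding.} The memoryless theory is due to Equitz and Cover \cite{EC} and Rimoldi \cite{Rim}, among others. In that setting, No, Ingber and Weissman \cite{NIW} used additional stages to lower the encoding complexity. Minimizing the LZ length over a distortion ball goes back to Yang and Kieffer \cite{YK}. The relation between $LZ(\by)+LZ(\bz|\by)$ and a single LZ length is studied in \cite{MerSW,MerCR}, where chain rules are obtained by passing to infinite sequences or by changing the block length. At a fixed length, we find that this sum can be smaller, by $\Omega(n)$, than the LZ length of every sequence in the $D_2$-ball.

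\emph{Hardness of compression.} It is well known that pseudorandom sources cannot be compressed efficiently; see \cite{TVZ,HMS}. By itself this says nothing about LZ benchmarks, since a generic pseudorandom source need not have a short LZ description. There are also NP-hardness results for finding the best description in a prescribed dictionary format, for example \cite{WBP}. These do not bind an encoder that is free to use another format. We know of no earlier lower bound against arbitrary efficient encoders for (\ref{eq:bench}).

\emph{Ideas that we borrow.} Random constraint satisfaction and local generators have been used to prove hardness of prediction and learning regardless of representation \cite{SKLV,DV}, and our reduction follows that pattern. Loading an LZ78 dictionary by listing prefixes, and inserting short strings to control the parsing, are devices of Lagarde and Perifel \cite{LP}. Here several parsings must be controlled together, at a total cost of $o(n)$.

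\subsection{Why a second stage changes the problem}

Two stages involve two parsings, one of $\by$ and one of the pair $(\by,\bz)$, and their boundaries need not agree. Suppose that the source displays addresses $v_1,\dots,v_k$ in a secret table $\sigma$, together with a noisy value of $P(\sigma(v_1),\dots,\sigma(v_k))$ for a fixed function $P$. Let $\by$ display the table entries and this value, but not the addresses. These fit into a single phrase, so the first stage profits from the relation among them. Now make the joint parsing cut between the addresses. Each joint phrase pairs one address with its own entry, and the entry narrows down the address. The second stage thus recovers the bits that were spent on the entries, and the profit of the first stage remains. Exhaustive search finds such a $\by$, whereas an efficient encoder cannot even tell that $\sigma$ exists.

\subsection{Relation to the converse theorems of \cite{MerFS,MerSR}}

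Our results are consistent with both converses. The one in \cite{MerSR} exempts a vanishing fraction of each type class, and the one in \cite{MerFS} concerns encoders with few states. We make no claim that those block-type or finite-state limits are hard to attain. Our subject is the guarantee that the LZ schemes give for each sequence at its full length.

\subsection{Outline}

Section~\ref{sec:setup} fixes notation and states the hypothesis. Sections~\ref{sec:one}, \ref{sec:two} and \ref{sec:many} treat one, two and more stages, respectively, and Section~\ref{sec:end} concludes. Two proofs are deferred to the appendices.

\section{Formulation and Notation Conventions}\label{sec:setup}

Logarithms are to the base 2, and $\nu=\log n$ throughout. Sources and reconstructions are binary, except for the intermediate reconstructions of Section~\ref{sec:many}. Let $d$ be the Hamming distance and $\calS(\bx,D)=\{\by:d(\bx,\by)\le nD\}$. A pair $(\by,\bz)$ is \emph{admissible} if it lies in $\calS(\bx,D_1)\times\calS(\bx,D_2)$. Alphabets and numbers of stages stay fixed as $n\to\infty$. ``With high probability'' means with probability tending to 1.

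The incremental parsing cuts a sequence from left to right, ending a phrase as soon as it differs from all earlier phrases. We call the set of earlier phrases the \emph{dictionary}. It is closed under taking nonempty prefixes, so no phrase is longer than $\sqrt{2n}$. Let $c(\by)$ be the number of complete phrases. By \cite{ZL78}, $c(\by)=O(n/\nu)$, and $c(\by)\nu\le n+o(n)$ for binary $\by$. For any $c=O(n/\nu)$ we have $c\log(n/c)=o(n)$. By concavity, the logarithms of the phrase lengths therefore sum to $o(n)$. The LZ78 code spends $\log j+O(1)$ bits on the $j$th phrase, so
\begin{equation}\label{eq:lz}
LZ(\by)=c(\by)\,\nu+o(n).
\end{equation}
The single-stage ensemble of \cite{MerU} is $U(\by)\propto2^{-LZ(\by)}$. Its guaranteed length is $-\log U[\calS(\bx,D)]+O(\nu)$, and Kraft's inequality gives $-\log U[\calS(\bx,D)]\le LZ(\by)$ for all $\by\in\calS(\bx,D)$.

The \emph{joint parsing} of $(\by,\bz)$ is the incremental parsing of the sequence of pairs $(y_i,z_i)$. Let $c_u$ be the number of complete joint phrases whose $\by$-part is $u$. The conditional LZ78 code \cite{Ziv85,UK} satisfies
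\begin{equation}\label{eq:clz}
LZ(\bz|\by)\le\sum_uc_u\log c_u+o(n);
\end{equation}
see \cite[eqs.~(17)--(18)]{MerFS}. The error terms in (\ref{eq:lz}) and (\ref{eq:clz}) are uniform over sequences. Several conditioning sequences are treated as one sequence over the product alphabet.

\subsection{A tool for bounding LZ lengths}

The following is a standard form of Ziv's inequality.

\begin{lemma}[Description bound]\label{lem:desc}
Let each item of a finite collection have a key, and let $c_u$ items have key $u$. Suppose that, for each key, the items with that key receive distinct codewords of a prefix-free code. Then $\sum_uc_u\log c_u$ is at most the total length of the codewords.
\end{lemma}
\begin{proof}
If $c$ codewords have lengths $\lambda_i$, the inequalities of Kraft and Jensen give $1\ge\sum_i2^{-\lambda_i}\ge c\,2^{-\sum_i\lambda_i/c}$. Thus $\sum_i\lambda_i\ge c\log c$. Sum over the keys.
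\end{proof}

To bound $LZ(\bz|\by)$, it is therefore enough to describe each joint phrase to someone who knows its $\by$-part. The code used for this purpose may depend on any tables we like. Flags and other overheads of $o(\nu)$ bits per phrase add only $o(n)$. Describing a phrase \emph{verbatim} costs a constant number of bits per symbol.

\subsection{Pseudorandom sources}\label{sec:pr}

A \emph{source} is a sequence of random vectors $\bX\in\{0,1\}^n$, one for each large $n$. It is \emph{pseudorandom} if every family of polynomial-size circuits distinguishes it from the uniform vector with advantage $o(1)$.

A code with a fixed number of stages is \emph{efficient at level $D$} if its encoders are polynomial-size circuits and its last reconstruction always lies in $\calS(\bx,D)$. This covers all polynomial-time encoders. The encoders may share random bits with the decoders, and the decoders are unrestricted. Let $L(\bx)$ be the total length over all stages.

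\begin{lemma}[Efficient codes]\label{lem:eff}
Let $\bX$ be pseudorandom, $0\le D<1/2$ and $\epsilon>0$. Every code that is efficient at level $D$ has $L(\bX)\ge n[R(D)-\epsilon]$ with high probability.
\end{lemma}
\begin{proof}
Fix the shared bits. With $r$ stages there are at most $(l+1)^r2^l$ messages of total length at most $l$, and each serves at most $2^{nh(D)}$ sequences. This proves the claim for uniform $\bX$. The event in question is decided by running the encoders, so the claim carries over to pseudorandom $\bX$.
\end{proof}

A \emph{local model} consists of an integer $k\ge3$, a Boolean function of the form $P(a_1,\dots,a_k)=a_1\oplus P'(a_2,\dots,a_k)$, a noise level $\eta\in[0,1/2)$ and a constant $\delta>0$. Given $m$, let $\Gamma$ be a list of $\lceil m^{1+\delta}\rceil$ independent uniform $k$-tuples of distinct elements of $[m]=\{1,\dots,m\}$. Let $\sigma:[m]\to\{0,1\}$ be uniformly random. The \emph{output string} $O$ has one bit for each tuple $(v_1,\dots,v_k)$ in $\Gamma$, namely $P(\sigma(v_1),\dots,\sigma(v_k))$, flipped independently with probability $\eta$.

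\begin{hyp}
For some local model there are sets $\mathcal E_m$ with $\Pr[\Gamma\in\mathcal E_m]\to1$ and the following property. Conditionally on $\Gamma\in\mathcal E_m$, every family of polynomial-size circuits has advantage $o(1/\log m)$ in distinguishing $(\Gamma,O)$ from $\Gamma$ paired with an independent uniform string.
\end{hyp}

With $P$ the parity, $\eta>0$ and $1+\delta<k/2$, this is the sparse noisy parity problem \cite{Feige,Ale,ABW}. With $\eta=0$ and a suitable nonlinear $P$, it is Goldreich's generator \cite{Gol,AL}. Both are commonly conjectured to allow only a negligible advantage for all but a vanishing fraction of the lists. Either conjecture, for a single $k$ and an arbitrarily small $\delta$, implies H. Some assumption is needed for our purpose, because if $\mathrm P=\mathrm{NP}$, the best pair in (\ref{eq:bench}) can be found in polynomial time.

We always take $\mu=\lceil\nu/(1+\delta)\rceil$ and $m=2^\mu$, so that $\Gamma$ has at least $n$ tuples. Elements of $[m]$ are called \emph{addresses} and are written with $\mu$ bits. On strings, $P$ acts coordinatewise.

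\begin{lemma}[Wide outputs]\label{lem:wide}
Suppose that a local model satisfies H. Let $b=O(\nu)$, let $\sigma:[m]\to\{0,1\}^b$ be uniformly random, and give each tuple the output $P(\sigma(v_1),\dots,\sigma(v_k))\oplus e$, with all noise bits independent Bernoulli$(\eta)$. Then polynomial-size circuits that are given $\Gamma$ distinguish these outputs from uniform ones with advantage $o(1)$.
\end{lemma}
\begin{proof}
Condition on $\Gamma\in\mathcal E_m$, which changes the advantage by $o(1)$. Given $\Gamma$, the $b$ coordinates are independent copies of $O$. Replace them by uniform strings one at a time. A circuit can generate the other $b-1$ coordinates from $\Gamma$ by itself, so each replacement changes the acceptance probability by $o(1/\nu)$.
\end{proof}

\section{A single stage}\label{sec:one}

We begin with a polynomial-time test which certifies that the single-stage ensemble gains nothing. Fix $0<D<1/2$. For strings $x,w$ of equal length $l$, let
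\[
\Lambda(x,w)=2^lD^{d(x,w)}(1-D)^{l-d(x,w)}.
\]
This is a product of one factor per position. Each factor is at most 2, and has mean 1 when $x$ is uniform. Fix an integer $C\ge2$ and put $t=C(C+1)$. Define
\[
\Phi_w(\bx)=\sum_{I_1,\dots,I_t}\ \prod_{i=1}^t\Lambda(\bx_{I_i},w),\qquad
\Phi(\bx)=\sum_{|w|\le C\nu}\Phi_w(\bx),
\]
where $I_1,\dots,I_t$ range over pairwise disjoint intervals of length $|w|$. For the empty string, set $\Phi_w=n^t$. For uniform $\bX$, disjointness gives
\begin{equation}\label{eq:mean}
\E\,\Phi(\bX)\le2n^{t+C}.
\end{equation}

\begin{lemma}[A certificate for one stage]\label{lem:cert}
If $\Phi(\bx)\le n^{t+C+1}$, then
\[
-\log U[\calS(\bx,D)]\ge n[R(D)-3/C]-o(n).
\]
\end{lemma}

The proof is in Appendix~\ref{app:cert}. It rests on the fact that LZ78 phrases can be arranged in groups of $t$ nearly equal strings, whose fit to $\bx$ is measured by $\Phi$.

\begin{theorem}[One stage gains nothing]\label{thm:one}
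Let $\bX$ be pseudorandom, $0<D<1/2$ and $\epsilon>0$. With high probability,
\begin{equation}\label{eq:one}
-\log U[\calS(\bX,D)]\ge n[R(D)-\epsilon].
\end{equation}
\end{theorem}
\begin{proof}
Take $C\ge2$ with $3/C<\epsilon$. The sum $\Phi$ has polynomially many terms. Hence a polynomial-size circuit can accept when $\Phi\le\frac12n^{t+C+1}$ and reject when $\Phi>n^{t+C+1}$. By (\ref{eq:mean}), it accepts a uniform vector with probability at least $1-4/n$. It therefore accepts $\bX$ with high probability, and Lemma~\ref{lem:cert} applies.
\end{proof}

\section{Two stages}\label{sec:two}

\begin{theorem}[Two stages beat the coin-tossing rate]\label{thm:two}
Fix a local model, levels $0<D_2<D_1\le1/2$, and $\alpha>0$. There are a constant $\gamma>0$ and a source $\bX$ with the following properties.
\begin{enumerate}
\item[(a)] With high probability, $\bX$ has an admissible pair $(\by,\bz)$ with
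\[
LZ(\by)\le n[R(D_1)+\alpha],\qquad LZ(\by)+LZ(\bz|\by)\le n[R(D_2)-\gamma].
\]
\item[(b)] If the model satisfies H, then $\bX$ is pseudorandom.
\item[(c)] If $P$ is the parity of three bits and $\delta<1/2$, then, without any assumption, (\ref{eq:one}) holds with high probability for each $0<D<1/2$ and $\epsilon>0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b), together with Lemma~\ref{lem:eff}, give the main conclusion.

\begin{corollary}[No efficient code meets the two-stage guarantee]\label{cor:two}
Assume H and let $0<D_2<D_1\le1/2$. There is $\gamma'>0$ such that, for every code that is efficient at level $D_2$ and all large $n$, some $\bx\in\{0,1\}^n$ satisfies
\[
L(\bx)\ge\min_{(\by,\bz)\ \mathrm{admissible}}\big[LZ(\by)+LZ(\bz|\by)\big]+\gamma'n.
\]
\end{corollary}

Since the type-free scheme of \cite{MerSR} matches every admissible pair, no efficient code matches that scheme either. Parts (a) and (c) give the unconditional separation of one stage from two. The condition $D_2<D_1$ is necessary for a gain on pseudorandom sources: if $0<D_1\le D_2<1/2$, then by Theorem~\ref{thm:one} the first stage alone needs rate $R(D_2)-\epsilon$.

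The rest of this section proves Theorem~\ref{thm:two}.

\subsection{The source}

\emph{Constants.} Choose $\theta>0$ so small that $D_1'=D_1-2\theta$ exceeds $D_2$ and $\theta+R(D_1')\le R(D_1)+\alpha/2$. Fix $\eta'\in(\eta,1/2)$ and put
\[
\beta=\frac1{(k+2)(1+\delta)},\qquad\kappa=\frac{\beta R(\eta')}{k+1},\qquad\gamma=\frac{\theta\kappa R(D_2)}2.
\]
Then choose $D_2'\in(0,D_2)$ and $\epsilon_0\in(0,\alpha/2)$ such that
\begin{equation}\label{eq:slack}
(1-\theta\kappa)[R(D_2')+2\epsilon_0]<R(D_2)-\gamma.
\end{equation}

\emph{Two block codes.} For a sufficiently large constant $N$, the following exist.
\begin{itemize}
\item A linear code of length $N$, dimension $J\le N[R(D_2')+\epsilon_0]$ and covering radius at most $ND_2'$ \cite{Cohen}. Let $\psi:\{0,1\}^J\to\{0,1\}^N$ be its injective encoding map, applied blockwise to longer strings. In each coset, fix a leader of weight at most $ND_2'$.
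\item A cover of $\{0,1\}^N$ by at most $2^{N[R(D_1')+\epsilon_0]}$ balls of radius $ND_1'$, together with a cover of each of these by at most $2^{N[R(D_2')-R(D_1')+\epsilon_0]}$ balls of radius $ND_2'$. Both follow from the type covering lemma \cite{CK}.
\end{itemize}

\emph{Layout.} Let $W$ be the largest multiple of $J$ that is at most $\nu-\sqrt\nu$, and let
\[
W'=WN/J,\qquad b=\lfloor\beta\nu\rfloor,\qquad g=\lfloor R(\eta')b\rfloor,\qquad G=\lceil2\sqrt\nu\,\rceil.
\]
For large $n$ we have $\mu\le W\le W'$, $(k+1)b\le W$ and $b\le\mu/2$. A \emph{cell} consists of one marker position, a \emph{body} of $W'$ positions and a \emph{gap} of $G$ positions, in this order. A \emph{frame} consists of $k+1$ cells and has length $F=(k+1)(1+W'+G)$. The sequence begins with $M=\lfloor\theta n/F\rfloor$ frames. The remaining positions form the \emph{tail}.

\emph{Distribution.} Draw a uniform table $\sigma:[m]\to\{0,1\}^b$. Independently for each frame, draw words $w_0,\dots,w_k\in\{0,1\}^W$ as follows. The words $w_1,\dots,w_k$ are independent and uniform, and the first $\mu$ bits of $w_j$ form an address $v_j$. If these addresses are distinct, the first $b$ bits of $w_0$ are
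\begin{equation}\label{eq:plant}
P(\sigma(v_1),\dots,\sigma(v_k))\oplus e,
\end{equation}
where $e$ has independent Bernoulli$(\eta)$ bits. Otherwise they are fair bits. The rest of $w_0$ consists of fair bits. The body of the $j$th cell of $\bX$ is $\psi(w_j)$, with an independent uniform coset leader added to each $N$-block. Markers, gaps and the tail are filled with fair bits.

Call a frame \emph{regular} if its addresses are distinct and $e$ has weight at most $\eta'b$. The following events hold with high probability.
\begin{enumerate}
\item[(E1)] Each value of $\sigma$ is taken at no more than $2^{\mu-b+1}$ addresses.
\item[(E2)] There are $o(n/\nu^3)$ irregular frames.
\item[(E3)] No word of $\{0,1\}^W$ occurs in more than $2^G$ cells.
\end{enumerate}
Indeed, (E1) follows from the Chernoff bound, since $2^{\mu-b}=n^{\Omega(1)}$. A frame is irregular with probability $n^{-\Omega(1)}$, so Markov's inequality gives (E2).

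For (E3), fix a table satisfying (E1). The frames are then independent. Given $v_2,\dots,v_k$ and $e$, the value of (\ref{eq:plant}) determines $\sigma(v_1)$. Adding the case of repeated addresses, we find that $w_0$ takes any given value with probability at most $3\cdot2^{-W}$, as does every other $w_j$. For fixed $j$, the number of occurrences of a given word as $w_j$ is thus binomial, with mean at most $2^{\sqrt\nu+O(1)}$. By the Chernoff bound, it exceeds $2^G/(k+1)$ with probability at most $2^{-2^G/(k+1)}=n^{-\omega(1)}$. A union bound over $j$ and the words gives (E3).

\subsection{Steering the joint parsing}

Fix an outcome satisfying (E1)--(E3). On each $N$-block of the tail, let $\by$ and $\bz$ be the centers of a large ball containing the source block and of a small ball, from its cover, containing the source block. Fill any leftover positions with zeros.

In each frame, define the \emph{labels}
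\[
u_j=\sigma(v_j)\quad(1\le j\le k),\qquad u_0=\mbox{the first $W-kb+g$ bits of $w_0$}.
\]
Note that $b\le|u_0|\le W$. On the $j$th body, let $\by$ be $u_j$ padded with zeros, and let $\bz$ be $\psi(w_j)$. Denote the letters $(y,z)=(0,0)$ and $(0,1)$ by $\mathsf o$ and $\mathsf i$. Put $\mathsf i$ at every marker, and let $\by$ vanish on the gaps. It remains to choose $\bz$ on the gaps.

\begin{lemma}[One joint phrase per cell]\label{lem:steer}
One can fill the gaps of $\bz$, and overwrite both sequences on an initial run of frames of total length $o(n/\nu)$, so that the following holds. The joint parsing has a boundary at the end of the run. It then has exactly one phrase for each remaining cell, of the form $\mathsf o^a\,\mathsf i\,\omega\,\xi$, where $0\le a<G$, $\omega$ is the joint content of the body, and $1\le|\xi|\le G$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of all joint body contents obtained from a word of $\{0,1\}^W$ with either kind of label. Then $2^W\le|\Omega|\le2^{W+1}$. The set
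\[
\mathcal P=\{\mathsf o^a\,\mathsf i\,\omega:\ 0\le a<G,\ \omega\in\Omega\}
\]
is prefix-free. Begin $(\by,\bz)$ by listing all nonempty prefixes of members of $\mathcal P$, once each, in order of length. Each is parsed as one phrase. Their total length is $O(2^W\nu^3)=o(n/\nu)$.

Next append $F$ distinct members of $\mathcal P$, each followed by the letter $(1,0)$. Each of these is also one phrase. If $f$ of them have $a=1$ and the others have $a=0$, their total length is $f$ modulo $F$. Choose $f$ so that the overwritten part ends at a frame boundary. At this point the dictionary contains $\mathcal P$, but no extension of a member of $\mathcal P$ by $\mathsf o$ or $\mathsf i$.

We now maintain the invariant that, at the start of each cell, the unfinished phrase is $\mathsf o^a$ for some $a<G$. After the marker and the body, it has grown to some $\pi\in\mathcal P$. Suppose that this is the $j$th cell at which $\pi$ is reached. The body determines its word, so $j\le2^G$ by (E3). Let $\xi$ be the $j$th nonempty string over $\{\mathsf o,\mathsf i\}$, ordered by length and then lexicographically. Then $|\xi|\le G$. All proper prefixes of $\pi\xi$ are in the dictionary, and $\pi\xi$ is not. Fill the gap with $\xi\,\mathsf o^{G-|\xi|}$. The phrase ends exactly after $\xi$. The remaining string $\mathsf o^{G-|\xi|}$ is empty or in the dictionary, which restores the invariant.
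\end{proof}

\subsection{Distortions and rates}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
\emph{Distortions.} We have $d(\bx,\by)\le\theta n+D_1'n+N\le nD_1$. The overwritten run, the markers and the gaps occupy $o(n)$ positions, so $d(\bx,\bz)\le nD_2'+o(n)\le nD_2$.

\emph{Stage 1.} After the overwritten run, the content of $\by$ on a frame is determined by its labels. In a regular frame, the first $b$ bits of $u_0$ lie within distance $\eta'b$ of $P(u_1,\dots,u_k)$. The number of possible contents of a regular frame is therefore at most
\[
2^{kb}\cdot2^{h(\eta')b}\cdot2^{W-kb+g-b}\le2^W.
\]
Phrases are distinct, so by (E2) the number of phrases of $\by$ lying within a single frame after the run is at most $F^2[2^W+o(n/\nu^3)]=o(n/\nu)$. Another $o(n/\nu)$ phrases meet the overwritten run, and at most $M$ cross the end of a frame.

The remaining $c'$ phrases lie in the tail. Describe each by its length, its offset modulo $N$, its two incomplete blocks, and the list of centers on its complete blocks. Lemma~\ref{lem:desc}, with a single key, gives $c'\log c'\le(1-\theta)n[R(D_1')+\epsilon_0]+o(n)$. Since $c'\nu=c'\log c'+o(n)$, eq.~(\ref{eq:lz}) yields
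\begin{equation}\label{eq:s1}
LZ(\by)\le M\nu+(1-\theta)n[R(D_1')+\epsilon_0]+o(n).
\end{equation}
As $M\nu\le\theta n$, the first inequality of (a) follows.

\emph{Stage 2.} We describe each joint phrase given its $\by$-part. For a phrase of Lemma~\ref{lem:steer}, first give $a$, $\xi$ and the index $j$ of the cell in its frame. This takes $O(\sqrt\nu)$ bits and locates the label. If $j\ge1$, then by (E1) at most $2^{W-b+1}$ words have that label, so $W-b+1$ more bits suffice. If $j=0$, the $kb-g$ missing bits of $w_0$ suffice. A frame thus costs $kW-g+O(\sqrt\nu)$ bits.

For a phrase in the tail, give its offset, its incomplete blocks, and the list of small balls within the known large ones. All other phrases have total length $o(n)$ and are given verbatim. By Lemma~\ref{lem:desc} and (\ref{eq:clz}),
\begin{equation}\label{eq:s2}
LZ(\bz|\by)\le M(kW-g)+(1-\theta)n[R(D_2')-R(D_1')+\epsilon_0]+o(n).
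\end{equation}

\emph{The total.} We have $W=\nu+o(\nu)$ and $g=(k+1)\kappa\nu+O(1)$. Hence
\[
M(\nu+kW-g)=\theta n\,\frac JN\,(1-\kappa)+o(n).
\]
The sum of (\ref{eq:s1}) and (\ref{eq:s2}) is therefore at most $n(1-\theta\kappa)[R(D_2')+2\epsilon_0]+o(n)$, and (\ref{eq:slack}) completes the proof.
\end{proof}

\subsection{Comparison with fair coin tosses}

A uniform codeword plus an independent uniform coset leader is a uniform $N$-block. So $\bX$ becomes exactly uniform if the strings (\ref{eq:plant}) are replaced by independent uniform strings.

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Suppose that we are given $\Gamma$ and $b$-bit outputs, which are either as in Lemma~\ref{lem:wide} or uniform. For each frame, draw $k$ independent addresses. If they are distinct, replace them by the next unused tuple of $\Gamma$ and use its output in place of (\ref{eq:plant}). Generate everything else as in the definition of $\bX$. This efficient procedure produces $\bX$ in the first case and a uniform vector in the second. The claim follows from Lemma~\ref{lem:wide}.
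\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(c)]
Take $C\ge2$ with $3/C<\epsilon$. Since $F=\Theta(\nu)$, each term of $\Phi$ involves at most $t'$ frames, for some constant $t'$. Among the frames whose three addresses are distinct, call a nonempty family \emph{even} if it uses every address an even number of times. Let $\mathcal A$ be the event that no even family has at most $t'$ members. An even family of $j$ frames uses at most $3j/2$ different addresses, so
\[
\Pr[\mathcal A^c]\le\sum_{j=1}^{t'}O\big(n^jm^{-3j/2}\big)\to0,
\]
because $n\le m^{1+\delta}$ and $\delta<1/2$.

Fix addresses for which $\mathcal A$ holds. In any $t'$ frames, the parities (\ref{eq:plant}) are linearly independent forms in $\sigma$, and so they are independent and uniform. Each term of $\Phi$ therefore has the same conditional mean as under the uniform source. The terms are nonnegative, so $\E[\Phi(\bX)1_{\mathcal A}]\le2n^{t+C}$ by (\ref{eq:mean}). Markov's inequality and Lemma~\ref{lem:cert} finish the proof.
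\end{proof}

\section{Extension to $r>2$ stages}\label{sec:many}

The constant $\gamma$ of Theorem~\ref{thm:two} is small. With more stages, the gap can be nearly the whole rate. This follows from a universality theorem which holds for every sequence and needs no hypothesis.

Fix integers $q\ge3$ and $s\ge1$. In this section and in Appendix~\ref{app:many}, let $W=\lfloor\nu/q\rfloor$, and let a \emph{word} be a binary string of length at most $W$. A \emph{$(q,s)$-lookup decoder} has $s$ registers, each holding a word and initially empty. It repeats a fixed loop of at most $s$ instructions until it has produced $n$ bits. The instructions are of three kinds, and the loop contains at least one write.
\begin{itemize}
\item \emph{Read:} move the next input bits, any number up to $W$, into a register.
\item \emph{Lookup:} set a register to a fixed function of at most $q-1$ registers.
\item \emph{Write:} output $W$ bits that are a fixed function of one register.
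\end{itemize}
The functions are arbitrary tables, each with $O(n^{1-1/q})$ entries. Let $\mathcal K_{q,s}(\bz)$ be the least number of input bits from which such a decoder produces $\bz$. The tables and the lengths of the individual reads may be tailored to $\bz$ at no charge.

Arithmetic on $O(\nu)$-bit integers takes a bounded number of lookups, and so does access to a read-only memory of $n^{1-\Omega(1)}$ such integers. The model is thus a random-access machine with such a memory, boundedly many working registers and constant time per output word.

\begin{theorem}[Universality for lookup decoders]\label{thm:many}
For all $q$, $s$ and $\epsilon>0$, there are an integer $r$ and finite alphabets $\mathcal Y_1,\dots,\mathcal Y_{r-1}$ with the following property. For all large $n$ and every $\bz\in\{0,1\}^n$, there are $\by_j\in\mathcal Y_j^n$, $1\le j<r$, such that, with $\by_r=\bz$,
\begin{equation}\label{eq:many}
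LZ(\by_1)+\sum_{j=2}^rLZ(\by_j|\by_1,\dots,\by_{j-1})\le\mathcal K_{q,s}(\bz)+\epsilon n.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:many}. Each stage carries out one instruction in all blocks of the sequence at once. By Lemma~\ref{lem:desc}, a lookup is free when its operands and its result fall in one joint phrase. The difficulty is that forcing a phrase boundary can cost $\nu$ bits, which is more than the lookup produces. We therefore place boundaries only where the current phrase is already nearly unique, so that a short string suffices to end it.

\begin{corollary}[An unbounded ratio]\label{cor:many}
Assume H with noise level $\eta$. Let $\eta<D<1/2$, or let $D=\eta=0$. For every $\epsilon>0$, there are $r$, finite intermediate alphabets and a pseudorandom source $\bX$ with the following property. With high probability, the left side of (\ref{eq:many}) is at most $\epsilon n$ for some $\by_1,\dots,\by_r$ with $\by_r\in\calS(\bX,D)$. By contrast, every code that is efficient at level $D$ has $L(\bX)\ge n[R(D)-\epsilon]$ with high probability.
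\end{corollary}
\begin{proof}
Choose $q>k$ with $1-1/q>1/(1+\delta)$, so that an address fits in $q-1$ words. Choose an integer $C>2kq/\epsilon$, and apply Lemma~\ref{lem:wide} with $b=CW$. Let $\bX$ consist of the first $n$ bits of the concatenated outputs, and let $\bz$ be the same sequence without noise. Then $\bX$ is pseudorandom, and $\bz\in\calS(\bX,D)$ with high probability.

A decoder produces the next $CW$ bits of $\bz$ by reading $k$ addresses, making $kC$ lookups in $\sigma$ and $C$ lookups for $P$, and writing $C$ words. Hence $\mathcal K_{q,s}(\bz)\le kqn/C<\epsilon n/2$ for a suitable constant $s$ and large $n$. Apply Theorem~\ref{thm:many} with $\epsilon/2$, and then Lemma~\ref{lem:eff}.
\end{proof}

As a successive-refinement problem, this is the case in which only the last distortion constraint is active. In the noiseless case of H, it gives lossless LZ descriptions of pseudorandom sequences at an arbitrarily small rate.

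\section{Summary and Conclusion}\label{sec:end}

The freedom to choose an early reconstruction for the benefit of later stages gives LZ schemes computational power that one stage lacks. For binary sequences under Hamming distortion, one stage cannot exploit a pseudorandom source. Under H, two stages can, and so their sequence-by-sequence guarantee cannot be met in polynomial time. With enough unconstrained stages over large alphabets, LZ coding competes with all bounded lookup decoders.

We have not determined the largest possible gap for two stages. Nor do we know whether Corollary~\ref{cor:many} holds with binary intermediate alphabets, or with a number of stages independent of $\epsilon$. It is also open whether H can be replaced by the existence of one-way functions.

\appendix
\section{Proof of the single-stage certificate}\label{app:cert}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
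Every $\by\in\calS(\bx,D)$ has $\Lambda(\bx,\by)\ge2^{nR(D)}$. The normalizing sum of $U$ is at least $2^{-LZ(0^n)}=2^{-o(n)}$. By (\ref{eq:lz}),
\begin{equation}\label{eq:tilt}
U[\calS(\bx,D)]\le2^{-nR(D)+o(n)}\sum_{\by}n^{-c(\by)}\Lambda(\bx,\by).
\end{equation}

Put $\lambda=\lfloor C\nu\rfloor$. If a string $w$ is cut into nonempty pieces, $\Phi_w$ is at most the product of the values of $\Phi_\cdot$ on the pieces, because each of its terms appears in the expanded product. Use pieces of length at most $\lambda$. Since $t+C+1=t(1+1/C)$, the hypothesis gives, for every $w$,
\begin{equation}\label{eq:long}
\log\Phi_w(\bx)\le t\nu\,(1+1/C)(1+|w|/\lambda).
\end{equation}

The $c$ complete phrases of a sequence, together with the empty string, form a binary tree. There are at most $4^{c+1}$ such trees for each $c$, and hence $2^{o(n)}$ in all. Fix one tree and list its phrases in depth-first order. The tree distances between consecutive phrases sum to at most $2c$. Cut the list into groups of $t$, leaving fewer than $t$ phrases over, and let $w_i$ be the longest common prefix of group $i$. The walk through the members of a group visits $w_i$, so each member is longer than $w_i$ by at most the length of that walk. The total excess length is thus at most $2tc=o(n)$. The leftover phrases and a possible incomplete last phrase have total length $O(\sqrt n)$. All these positions contribute a factor of at most $2^{o(n)}$ to $\Lambda(\bx,\by)$.

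A sequence with the given tree is determined by the starting positions of its complete phrases and by its incomplete phrase. There are $n^{O(1)}$ choices for the leftover positions and the incomplete phrase. Within a group, the copies of $w_i$ occupy disjoint intervals. Dropping all constraints between different groups, we obtain
\[
\sum_{\by\text{ with this tree}}\Lambda(\bx,\by)\le2^{o(n)}\prod_i\Phi_{w_i}(\bx).
\]
There are at most $c/t$ groups, and $\sum_i|w_i|\le n/t$. By (\ref{eq:long}) and $c\nu\le n+o(n)$, the logarithm of the product is at most
\[
(1+1/C)(c\nu+n\nu/\lambda)\le c\nu+3n/C+o(n).
\]
Summing over the trees bounds the sum in (\ref{eq:tilt}) by $2^{3n/C+o(n)}$.
\end{proof}

\section{Proof of the universality theorem}\label{app:many}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix a decoder that attains $\mathcal K_{q,s}(\bz)$. Apart from the tables there are only finitely many loops, and all the estimates below are uniform in the tables and in $\bz$. We may therefore let $r$ and the alphabets depend on the loop. A common choice is obtained at the end by enlarging the alphabets and inserting constant stages, each of which costs $o(n)$.

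\emph{Step 1: independent blocks and local steps.} Fix an integer $K>2(s+1)/\epsilon$, and call $K$ consecutive passes through the loop a \emph{block}. A block produces $B$ bits, where $KW\le B\le KsW$. Let each block begin by reading the current contents of all the registers. This adds at most $sn/K$ input bits, and every block is now computed from its own reads by the same straight-line program. Give each intermediate value its own variable. Omit the first write of the block, postpone the other writes to the end, and perform them from right to left.

We run this program on a row of \emph{fields}, each written once, using four kinds of steps:
\begin{itemize}
\item read a word into a new field at the right end;
\item copy a field into a new field, inserted immediately after it or immediately after its right neighbor;
\item apply a table to the last $f\le q-1$ fields, and append the result;
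\item apply a table to the last field, and write an output word.
\end{itemize}
These steps suffice. By repeated copying, bring a copy of one operand to the right end. Then bring a copy of each further operand to the place immediately to the left of the operands already collected. The number of steps is a constant $p$, and the final row has at most $p$ fields.

\emph{Step 2: the layout and the first stage.} Let $T=\lceil\nu^8\rceil$. Keep the first $M$ blocks, where $M$ is the largest multiple of $T$ not exceeding $n/B$, and divide them into groups of $T$ consecutive blocks. Only $O(TB)$ positions remain after them. Put $A=6pq$ and $\ell=\lceil\nu/A\rceil+1$. The \emph{data alphabet} consists of a blank, a delimiter and $2^A$ digits. The \emph{tag} of a group is the delimiter followed by the number of the group, written with $\ell-1$ digits.

At the start of each block, reserve room for $4p$ copies of its tag, followed by the fields in their final order, with $\ell$ positions each. For large $n$ we have $5p\ell\le W$, so all this fits in the place of the omitted first output word. The other output words will be written in their true positions, one bit per position.

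The \emph{window} of a step is the smallest interval containing its operands and its destination. It lies to the right of the tags. It meets at most $q-1$ previously written fields and no previously written output word. The data in it, including the new result, are therefore determined by at most $q-1$ words.

Let $\by_1$ contain the tags and be blank elsewhere. It consists of $O(n/T)$ stretches of period $B$, and each stretch contributes $O(\nu^4)$ distinct substrings of length at most $\nu^2$ that start in it. At most $n/\nu^2$ phrases are longer than that. Thus $c(\by_1)=O(n/\nu^2)$ and $LZ(\by_1)=o(n)$.

For $1\le j\le p$, the sequence $\by_{j+1}$ has two tracks. The \emph{data track} holds the result of step $j$ in every block and is blank elsewhere. The \emph{control track} is constructed below. We maintain the following invariant before step $j$:
\begin{quote}
The earlier control tracks have $o(n)$ nonblank symbols. They are blank on $4(p-j+1)$ consecutive copies of the tag, at the same offsets in every block. We call these copies \emph{clean}.
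\end{quote}

\emph{Step 3: planning the boundaries.} Fix $j$. Let $\ba$ be the sequence formed by $\by_1,\dots,\by_j$ and the new data track, and let $\Sigma$ be its product alphabet. Put $\ell_0=\lfloor\nu/(2\log|\Sigma|)\rfloor\le\ell$. Call a string \emph{common} if it has length at most $\ell_0$ or occurs at $T$ or more positions of $\ba$. Call an interval common if its content is. Substrings of common strings are common. The number of common strings of length at most $2B$ is at most
\begin{equation}\label{eq:common}
2Bn/T+2\sqrt n=O(n/\nu^7).
\end{equation}

All but $o(M)$ of the windows of step $j$ are common. Indeed, by the invariant and Markov's inequality, all but $o(M)$ of them contain $o(\nu)$ nonblank control symbols. These windows have $n^{o(1)}$ possible control patterns and $O(n^{1-1/q})$ possible data contents. A content that is not common occurs in fewer than $T$ windows, and $Tn^{1-1/q+o(1)}=o(M)$.

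For each block except the last, form \emph{segments} as follows. Start at the left end of its window and move to the right. Repeatedly take the longest common interval that does not pass the end of the first clean copy in the next block, and stop once a segment ends within that copy. Then start just before the window and move to the left. Repeatedly take the longest common interval that does not pass the beginning of the last clean copy in the present block, and stop once a segment begins within that copy.

Between the segments of two consecutive blocks there remains an interval within the clean copies. Make it a segment too. It contains a whole tag, and it is common because it recurs in all $T$ blocks of its group.

The segments now tile an interval that omits $o(n)$ positions. Each is common and has length at most $2B$, and each common window lies within one segment. Moreover, each segment has one of two properties. Either a one-symbol extension of it is not common, and so occurs fewer than $T$ times, or it contains a whole tag, and so occurs at most $4pT$ times. In both cases its length is at least $\ell_0$, so there are $O(n/\nu)$ segments. In both cases,
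\begin{equation}\label{eq:rare}
\mbox{a segment can be identified from its content and $O(\log\nu)$ more bits.}
\end{equation}
These bits give the case, the extending symbol and its side if needed, and the rank of the occurrence.

\emph{Step 4: enforcing the boundaries.} The control alphabet has a blank, a symbol $\#$ and $|\Sigma|^4$ digits. Build the control track from left to right while running the joint parsing. Put $\#$ at the last position of each segment. For segment $i$, let $\pi_i$ be the current phrase up to and including this $\#$. If the phrase does not end there, put digits in the following positions until it does. At each position, choose the digit that minimizes the number of earlier phrases having the resulting string as a prefix. Let $g_i$ be the number of digits used. All other control symbols are blank.

Let $n_i$ be the number of indices $i'$ with $\pi_{i'}=\pi_i$. Fewer than $n_i$ earlier phrases have $\pi_i$ as a prefix. Each digit divides this count by at least $|\Sigma|^4$, and the phrase ends when the count is zero. Hence
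\begin{equation}\label{eq:digits}
g_i\le1+\frac{\log n_i}{4\log|\Sigma|}.
\end{equation}
The count is also at most $n$, so $g_i<\ell_0$. The digits thus end before the next $\#$, and the construction is well defined.

For $i>1$, a phrase starts at position $g_{i-1}+1$ of segment $i$. Call the segment \emph{broken} if this phrase ends before the last position of the segment, and call the first segment broken as well. A phrase that ends early in this way has a blank control track and a common $\ba$-part. Phrases are distinct, so by (\ref{eq:common}) there are $O(n/\nu^7)$ broken segments.

Apply Lemma~\ref{lem:desc} to the indices $i$, with keys $\pi_i$. The index of a broken segment is given directly, in $O(\nu)$ bits. For an unbroken segment, $\pi_i$ shows all of its content except the first $g_{i-1}$ symbols. By (\ref{eq:rare}), its index can then be given in $g_{i-1}\log|\Sigma|+O(\log\nu)$ bits. Therefore
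\[
\sum_i\log n_i\le\log|\Sigma|\sum_ig_i+o(n).
\]
Substituting in (\ref{eq:digits}) gives $\sum_ig_i\le\frac14\sum_ig_i+o(n)$, that is,
\begin{equation}\label{eq:few}
\sum_ig_i=o(n).
\end{equation}
So the new control track has $o(n)$ nonblank symbols. Among the clean copies in a block, it can touch only the first two and the last two, since $g_i<\ell$. The invariant is preserved.

\emph{Step 5: the cost of a stage.} We describe the $\by_{j+1}$-part of each joint phrase, given its earlier layers. An unbroken segment $i$ has a phrase that covers all but its first $g_{i-1}$ positions, together with the next $g_i$ positions. For this phrase, give its offset modulo $B$ and the numbers $g_{i-1}$ and $g_i$. Then give verbatim the $g_{i-1}$ missing symbols of $\ba$ and the last $g_i$ symbols of the phrase. This takes $O(\log\nu+g_{i-1}+g_i)$ bits. It determines the control track of the phrase, and the earlier layers on the whole segment.

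If the segment meets no window, its data track is blank. If it contains a window, its data track is determined by the operands in that window, unless step $j$ is a read. For a read, we also give the length of the word and its bits. Any other segment meets a window that is not common, and we give its phrase verbatim. Such phrases have total length $o(M)\cdot O(B)=o(n)$.

All remaining phrases are also given verbatim. Their positions lie in broken segments, carry digits, or lie outside the tiled interval, so their total length is $o(n)$. By Lemma~\ref{lem:desc}, (\ref{eq:clz}) and (\ref{eq:few}),
\[
LZ(\by_{j+1}|\by_1,\dots,\by_j)\le(\mbox{number of bits read in step $j$ over all blocks})+o(n).
\]

\emph{Step 6: the last stage.} Put $r=p+2$ and $\by_r=\bz$. Wherever the data track of a write step is nonblank, it shows the bit of $\bz$ at that position. The other positions number $MW+O(TB)\le n/K+o(n)$, and we describe each with one bit. By Lemma~\ref{lem:desc}, the last stage costs at most $n/K+o(n)$.

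Adding all the stages gives $\mathcal K_{q,s}(\bz)+(s+1)n/K+o(n)$, which is at most $\mathcal K_{q,s}(\bz)+\epsilon n$ for large $n$.
\end{proof}

\end{document}
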